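# Polyhedral Auctions with Budgets: Lotteries Handle One Budget but Not Many

Claude

*Autonomous unpublished manuscript*

## Abstract

Goel, Mirrokni and Paes Leme gave a truthful Pareto-optimal auction for single-parameter players with public budgets in every polymatroid. For general polytopes and two players, they showed that one budget can be handled and two cannot. We ask how far these results extend with more players, with randomization, and with permission to exceed the budgets. All our auctions are individually rational and never pay the players.

With one budget, we characterize the packing polytopes that admit a deterministic auction. Three advertisers and two slots with non-separable click-through rates can already fail. For some polytopes with $n$ players, deterministic auctions must exceed the single budget by a factor $2^{\Omega(n)}$.

Lotteries remove this obstacle. With one budget, every packing polytope has an auction that is truthful and individually rational in expectation, and budget-feasible and Pareto-optimal in every realization. Our main lower bound shows that this does not extend to many budgets: for some polytopes with $k$ budgets, an auction with the other three properties must exceed the budgets by a factor $\Omega(k)$.

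## 1 Introduction

When bidders have budgets, VCG prices may be unaffordable, and Pareto optimality is a standard substitute for welfare maximization. Dobzinski, Lavi and Nisan [5] achieved it truthfully for identical items and public budgets. Goel, Mirrokni and Paes Leme [8], henceforth GMP, extended this to all polymatroids.

GMP also drew a boundary for general polyhedral environments. They exhibited a polygon with two budgeted players for which no deterministic auction exists. They also gave an auction for arbitrary environments with only one budgeted player. That result is proved for two players, a restriction they describe as expository.

This leaves three questions. Is one budget harmless with more than two players? Does the impossibility disappear if the auction may flip coins and only its realized outcomes must be Pareto-optimal? Does it disappear if budgets may be exceeded by a constant factor? We answer all three negatively.

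**Our Results and Techniques.** Call an auction *$c$-desirable* if it is truthful and individually rational in expectation, never pays the players, and each realized outcome is feasible and Pareto-optimal for some budgets between the true ones and $c$ times the true ones. The auction may choose these budgets after seeing the bids. We say *desirable* when $c=1$. For deterministic auctions this is the requirement of GMP.

1. **Many budgets defeat lotteries** (Theorem 5.4). For every even $k$ there is an instance with $k$ budgeted and two unbudgeted players in which every randomized $c$-desirable auction has $c>k/280$.
2. **One budget does not** (Theorem 3.2). With one budgeted player, every packing polytope has a randomized desirable auction. Individual rationality cannot be strengthened to hold in every realization (Theorem 4.1).
3. **Without lotteries, one budget is already too many.** With one budgeted player, a deterministic desirable auction exists exactly when the polytope satisfies a condition we call *normality* (Theorem 3.4). For each $n=5,8,11,\dots$ there is an $n$-player instance with one budget that forces $c>2^{(n-5)/3}$ (Theorem 5.1).
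4. **The impossibility of GMP survives any constant factor** (Theorem 5.3). For every $c$, some instance with two players, both budgeted, has no deterministic $c$-desirable auction.

We do not claim that the rates in items 1 and 3 are tight. Whether randomized desirable auctions always exist with $2\le k<280$ budgets remains open.

The one-budget results view the budgeted player as a consumer. Her income is her budget, the goods she buys are the allocations the others give up, and the prices are their bids. Truthfulness for the others then says that her demand for a good falls when its price rises. So the obstruction is a Giffen good, and randomizing her income removes it.

The lower bound for lotteries uses a crowd of small-budget players who share a benefit. Few of them can be pivotal, so they pay little, and Pareto optimality must respect their values. Once cheap private goods are available, they exhaust their budgets and lose the shared benefit. A rival can bring this about by lowering her own bid.

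**Applications to Sponsored Search.** GMP observe that keyword-dependent quality factors destroy the polymatroid structure of the AdWords polytope. We show that such polytopes are always normal, so one budget can be handled deterministically with any number of advertisers. With two budgets and two keywords, no constant factor suffices for deterministic auctions. If click-through rates are not in product form, one budget and two slots already rule out deterministic desirable auctions.

**Other Related Work.** Clinching auctions have been developed for matching constraints [7], sponsored search [4], more general payment constraints [9] and two-sided markets [11]. Bhattacharya et al. [2] charge a bidder her whole budget with a suitable probability in order to elicit private budgets. Our payment rule borrows this device, and our notion of a randomized desirable auction is the one achieved in [2, 6]. Our relaxation of budgets resembles the one used for approximate pacing equilibria [3].

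Two ideas come from economics. Hildenbrand [10] proved that average demand is monotone when income has a non-increasing density. Inequality (3) below is a version of his theorem for our setting, and we prove it directly. The principle that few members of a large group can be pivotal is familiar from public goods [1, 14].

**Impossibility results.** Earlier lower bounds concern private budgets [5], multi-parameter valuations [4, 6, 7, 12, 13], indivisible items [6], or the polygon of GMP. The closest argument is that of Dütting, Henzinger and Starnberger [6]. They pin down the allocation of one budgeted agent and then contradict weak monotonicity for an opponent with two private parameters. Our one-budget lower bounds start in the same way, but every opponent has a single parameter.

The randomized impossibility in [6] assumes Pareto optimality *in expectation*, which reduces it to the deterministic case. Pareto optimality in each realization is a weaker requirement, and by Theorems 3.2 and 4.1 it is strictly weaker. We know of no earlier impossibility under this requirement for single-parameter players with public budgets and individual rationality in expectation.

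## 2 Auctions for Polyhedral Environments

There are $n$ players. Player $i$ has a private value $v_i>0$ per unit and a public budget $B_i\in(0,\infty]$. She is *budgeted* if $B_i<\infty$. The environment is a *packing polytope*, that is, a downward-closed polytope $P\subseteq\mathbb R^n_+$.

A *feasible outcome* is a pair $(x,p)$ with $x\in P$ and $p\le B$. It gives player $i$ utility $u_i=v_ix_i-p_i$ and gives the seller $\sum_ip_i$. It is *Pareto-optimal* if no feasible outcome weakly increases all these utilities and strictly increases one. As in [8], the competing outcome may use negative payments.

An *auction* maps each bid profile to a distribution over pairs $(x,p)$ with $x\in P$ and $p\ge0$. Bars denote expectations. By Myerson's lemma [15], an auction is truthful and individually rational in expectation if and only if each $\bar x_i$ is non-decreasing in $v_i$ and

$$\bar p_i(v)=\int_0^{v_i}\big(\bar x_i(v)-\bar x_i(t,v_{-i})\big)\,dt. \tag{1}$$

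Such an auction is *$c$-desirable*, for $c\ge1$, if every realized outcome is feasible and Pareto-optimal for some budget vector $B'$ with $B\le B'\le cB$. The vector $B'$ may depend on the bids and on the coins.

We use the standard dual description of Pareto optimality.

**Lemma 2.1.** *A feasible outcome $(x,p)$ is Pareto-optimal if and only if $x$ maximizes $w\cdot x$ over $P$ for some weights $0<w_i\le v_i$ with $w_i=v_i$ whenever $p_i<B_i$.*

**Proof.** For $\lambda\in\mathbb R^n_{>0}$, consider the objective

$$\sum_i\lambda_iu_i+\sum_ip_i=\sum_i\lambda_iv_ix_i+\sum_i(1-\lambda_i)p_i .$$

The outcome maximizes it over all feasible outcomes exactly when $w_i=\lambda_iv_i$ satisfies the stated conditions. Every maximizer is Pareto-optimal.

Conversely, a Pareto-optimal outcome solves the linear program that maximizes total utility subject to nobody losing. Dualizing the no-loss constraints shows that it maximizes a strictly positive combination of the utilities over all feasible outcomes. Divide by the seller's coefficient. ∎

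Thus every realized outcome of a $c$-desirable auction satisfies $p\le cB$ and has weights with

$$x\in\arg\max_{x'\in P}w\cdot x',\qquad 0<w\le v,\qquad p_i<B_i\ \Rightarrow\ w_i=v_i. \tag{2}$$

## 3 Truncated Auctions for One Budget

In this section only player $0$ is budgeted, with budget $B$. Write profiles as $(v_0,v)$ and allocations as $(z,y)$, where $z\in[0,z_{\max}]$ is the allocation of player $0$. Define

$$F_v(z)=\max\{v\cdot y:(z,y)\in P\},\qquad C_v(z)=F_v(0)-F_v(z).$$

A maximizer $y$ is an *efficient completion* of $z$. The *cost* $C_v$ is convex, non-decreasing and piecewise linear, and $C_v(0)=0$. Let $d_v(t)$ be the largest maximizer of $tz-C_v(z)$, and let $q_v(b)=\max\{z:C_v(z)\le b\}$. The VCG price of player $0$ is $\pi=C_v(d_v(v_0))$.

For $b>0$, the *allocation truncated at $b$* consists of

$$z=\min\{d_v(v_0),\,q_v(b)\}$$

and its lexicographically largest efficient completion. Note that $C_v(z)=\min\{b,\pi\}$. With $b=B$ and two players, this is the rule of GMP.

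**Lemma 3.1.**

*(a) For fixed $b$, charging $\min\{b,\pi\}$ is truthful and individually rational for player $0$.*

*(b) The allocation truncated at $b$ is Pareto-optimal with any payments such that $p_0\le B$, with equality if $b<\pi$.*

*(c) Let $\tilde v$ be obtained from $v$ by adding $\eta>0$ to coordinate $i$, and put $D=C_v-C_{\tilde v}$. If $y$ is an efficient completion of $z$ at $v$, and $\tilde y$ is one of $\tilde z$ at $\tilde v$, then $\eta(\tilde y_i-y_i)\ge D(\tilde z)-D(z)$.*

**Proof.** (a) She receives her favorite entry of the menu $\{(z,C_v(z)):z\le q_v(b)\}$. The menu contains $(0,0)$ and does not depend on her bid.

(b) If $b\ge\pi$, apply Lemma 2.1 with the true values as weights. Otherwise $z<d_v(v_0)$ and $C_v(z)=b>0$. The left derivative of $C_v$ at $z$ then lies in $(0,v_0]$, and we take it as $w_0$.

(c) We have $F_{\tilde v}(z)\ge F_v(z)+\eta y_i$ and $F_v(\tilde z)\ge F_{\tilde v}(\tilde z)-\eta\tilde y_i$. Add these, and note that $F_{\tilde v}-F_v$ differs from $D$ by a constant. ∎

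**Random truncation.** Consider the following auction.

1. Draw $b$ uniformly from $(0,2B]$ and output the allocation truncated at $b$.
2. Charge player $0$ the amount $B$ if $b<\pi$, and $\pi/2$ otherwise.
3. Charge every other player the amount in (1).

**Theorem 3.2.** *With one budgeted player, random truncation is a desirable auction for every packing polytope.*

**Proof.** If $b\ge\pi$ then $\pi/2\le B$. So every outcome is feasible, and it is Pareto-optimal by Lemma 3.1(b). The expected payment of player $0$ is $\pi-\pi^2/(4B)$ if $\pi\le2B$, and $B$ otherwise. In both cases it equals $\mathbb E\min\{b,\pi\}$, so Lemma 3.1(a) settles her incentives.

It remains to prove monotonicity for the others. Take $v,\tilde v$ and $D=C-\tilde C$ as in Lemma 3.1(c), and let $Z,\tilde Z$ be the random allocations of player $0$ at the two profiles. It suffices to show

$$\mathbb E\,D(\tilde Z)-\mathbb E\,D(Z)\ge0. \tag{3}$$

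Put $M=2B$ and $G(u)=1-u/M$. Let $a=\min\{d_v(v_0),q_v(M)\}$, and define $\tilde a$ likewise. Then $\Pr[Z>z]$ equals $G(C(z))$ for $z<a$ and vanishes for $z\ge a$. Hence $\mathbb E\,D(Z)=\int_0^aD'\,G(C)$, and similarly for $\tilde Z$.

Statement (3) is symmetric in the two profiles, so assume $a\le\tilde a$. Since $G(\tilde C)-G(C)=D/M$, its left side equals

$$\frac{D(a)^2}{2M}+\int_a^{\tilde a}D'\,G(\tilde C).$$

If $a=\tilde a$ we are done. If $a=d_v(v_0)<\tilde a$, then $C'\ge v_0\ge\tilde C'$ on $(a,\tilde a)$, so the integral is non-negative. In the remaining case $a=q_v(M)<z_{\max}$, so $C(a)=M$. Using $C'\ge0$ and $\tilde C(\tilde a)\le M$, the integral is at least

$$-\int_a^{\tilde a}\tilde C'\,G(\tilde C)\ \ge\ -\int_{\tilde C(a)}^{M}G(u)\,du\ =\ -\frac{D(a)^2}{2M}.\qquad ∎$$

**Deterministic auctions.** The slices $\{y:(z,y)\in P\}$ share a constraint matrix, so their edges have finitely many directions. The hyperplanes orthogonal to these directions cut the positive orthant into finitely many open cones, which we call *cells*.

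For $v$ in a cell $K$, each $z$ has a unique efficient completion $y^K(z)$, and it depends only on $K$. On an interval where $F_v$ is linear, interpolating efficient completions gives efficient completions. So $y^K$ is continuous, and it is linear wherever $F_v$ is. By continuity in $v$, the identity $F_v=v\cdot y^K$ holds on the closure of $K$.

**Definition 3.3.** The polytope $P$ is *normal* for player $0$ if, for every cell $K$, each coordinate of $y^K$ is non-decreasing or non-increasing in $z$.

**Theorem 3.4.** *Suppose only player $0$ is budgeted. Whatever her budget, a deterministic desirable auction exists if and only if $P$ is normal for her.*

We first show that a deterministic auction has little freedom in how it treats player $0$.

**Lemma 3.5.** *Let $C$ be convex, non-decreasing and piecewise linear on $[0,z_{\max}]$, with $C(0)=0$. Let $d^-(t)$ and $d(t)$ be the smallest and largest maximizers of $tz-C(z)$. Let $z(t)\in[0,z_{\max}]$ be a non-decreasing allocation rule for one player, with payments $p(t)$ given by (1).*

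*(a) If $z(t)\le d(t)$ for all $t$, then $C(z(t))\le p(t)$ for all $t$.*

*(b) Suppose $z(t)\ge d^-(t)$ whenever $p(t)<B$. Then for every $t$ above all slopes of $C$, either $z(t)=z_{\max}$ or $C(z(t))\ge B$.*

**Proof.** Integrating $C'$ by level sets gives $C(z)=\int_0^\infty(z-d(s))^+\,ds$.

(a) For $z=z(t)$, the integrand vanishes when $s\ge t$ and is at most $z(t)-z(s)$ when $s<t$.

(b) If $p(t)<B$, then $z(t)=z_{\max}$. Otherwise let $\tau=\sup\{s\le t:p(s)<B\}$. Put $z^*=\lim_{s\downarrow\tau}z(s)$ if $\tau<t$, and $z^*=z(t)$ if $\tau=t$. Since $p$ is non-decreasing, $z(s)\ge d^-(s)$ for all $s<\tau$, and $d^-=d$ outside a finite set. By (1),

$$B\le\int_0^\tau(z^*-z(s))\,ds\le C(z^*)\le C(z(t)).\qquad ∎$$

**Corollary 3.6.** *In a deterministic $c$-desirable auction with one budget, $y$ is an efficient completion of $z$, and $C_v(z)\le cB$. If $v_0$ exceeds all slopes of $C_v$, then $z=z_{\max}$ or $C_v(z)\ge B$.*

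**Proof.** By (2), $(z,y)$ maximizes $w_0z+v\cdot y$ for some $w_0\le v_0$, with $w_0=v_0$ if $p_0<B$. So both parts of Lemma 3.5 apply to $C_v$. ∎

**Proof of Theorem 3.4.** Suppose $P$ is normal. Truncate at $b=B$ and charge the payments (1). By Lemma 3.1, only monotonicity for the unbudgeted players needs proof.

Any increase of $v_i$ splits into finitely many increases, each within the closure of one cell $K$. For such an increase,

$$D(z)=\eta\,\big(y_i^K(z)-y_i^K(0)\big),$$

which is monotone. If $D$ is non-decreasing, then $\tilde C\le C$ and $\tilde C'\le C'$, so $\tilde z\ge z$. If it is non-increasing, then $\tilde z\le z$ in the same way. Either way $D(\tilde z)\ge D(z)$, and Lemma 3.1(c) applies.

Conversely, suppose $y_i^K$ is not monotone, and let $\ell(z)=y^K(0)-y^K(z)$. A continuous function that starts at zero and has non-decreasing absolute value is monotone. Hence $\ell_i(z^*)\ell_i'(z^*)<0$ at some point $z^*$ interior to a linear piece of $\ell$.

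For $v\in K$ we have $C_v(z^*)>0$, since otherwise $y^K(z^*)$ would be a second efficient completion of $0$. Scale $v$ so that $C_v(z^*)=B$. Convexity gives $C_v'(z^*)>0$.

Fix a large $v_0$ and add a small $\eta\ge0$ to $v_i$. By Corollary 3.6, a deterministic desirable auction outputs $(z_\eta,y^K(z_\eta))$, where $C_v(z_\eta)+\eta\,\ell_i(z_\eta)=B$. Differentiating at $\eta=0$,

$$\frac{d}{d\eta}\,y_i^K(z_\eta)=\frac{\ell_i(z^*)\,\ell_i'(z^*)}{C_v'(z^*)}<0 .$$

This contradicts monotonicity for player $i$. ∎

## 4 Sponsored Search and Other Applications

The following environments are normal, so they admit deterministic desirable auctions with one budget.

- *Two players.* Here $y^K(z)$ is the largest feasible allocation of the other player, which is non-increasing. This recovers the result of GMP for polygons.
- *Polytopes with $0/1$ vertices*, such as those of matchings or set packings. Every $F_v$ is linear, and hence so is every $y^K$.
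- *AdWords with keyword-dependent quality factors.* Advertiser $i$ gets $\alpha_j^k\gamma_i^k$ clicks in slot $j$ of keyword $k$, where $\gamma_i^k>0$. Choose $v\in K$ with no ties among the products $\gamma_i^kv_i$ of any keyword. For weights $w=(w_0,v)$, welfare is maximized by sorting each keyword by $\gamma_i^kw_i$, so raising $w_0$ only moves the others down. The path $y^K$ interpolates these sorted allocations in order, possibly after an initial constant piece. So all its coordinates are non-increasing.

The product form matters. Consider one keyword with two slots, where players $0,1,2$ have click-through rates $(4,1)$, $(1,1)$ and $(1,0)$ in the top and bottom slots. The environment is the downward closure of the convex hull of

$$Y=(0,1,1),\qquad A=(1,0,1),\qquad T=(4,1,0).$$

Player $0$ has budget $3$, and the others are unbudgeted.

**Theorem 4.1.** *In this instance no desirable auction is individually rational in every realization. In particular, there is no deterministic desirable auction.*

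**Proof.** Suppose there is one. Fix $v_2=9$ and $v_1\in\{1,2\}$, and put $\sigma=(9-v_1)/3$, so that $v_1<\sigma<3$. As $w_0$ increases, the maximizer in (2) moves from $Y$ to $A$ at $w_0=v_1$, and from $A$ to $T$ at $w_0=\sigma$.

For $v_0<v_1$ the allocation is $Y$. For $v_1<v_0\le3$, every realization has $x_0\ge1$. Indeed, either $w_0=v_0>v_1$, or player $0$ pays $3$ and individual rationality gives $v_0x_0\ge3$. So in this range the allocation lies on the segment $AT$, and it equals $A$ when $v_0<\sigma$.

Let $\theta=\bar x_1$ at $v_0=3$, so that $\bar x_0=1+3\theta$ there. Formula (1) gives

$$v_1+(9-v_1)\theta\ \le\ \bar p_0\ \le\ v_1+9\theta .$$

Player $0$ pays $3$ unless the allocation is $T$, and $T$ has probability at most $\theta$. Thus $3(1-\theta)\le\bar p_0\le3$.

For $v_1=1$ these inequalities give $\theta\ge1/6$. For $v_1=2$ they give $\theta\le1/7$. This contradicts monotonicity for player $1$. ∎

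## 5 Limitations of Auctions That May Exceed Budgets

We treat deterministic auctions first, with one budget and then with two, and finish with the lower bound for lotteries.

### 5.1 One budget-constrained player

**Theorem 5.1.** *For every integer $h\ge1$ there is an instance with $3h+2$ players and one budget that has no deterministic $2^{h-1}$-desirable auction.*

The allocation will lie on a long path. Unbudgeted *testers* locate it by binary search. Each raises her bid so as to hold the allocation in one half of the current interval, until player $0$ imposes almost no cost on the others.

**The instance.** Let $N=2^h$ and $B=2$, so that $cB=N$ for $c=2^{h-1}$. Put $M_m=2^{m+1}N$ for $0\le m\le h$, and $R=2M_h+2$.

A *block of level $m$* is an interval $[a2^m,(a+1)2^m]$ with $a\in\mathbb Z$. Its *color* is $a\bmod3$. There is one tester for each level $0\le m<h$ and each color $r$. Let $\phi_{m,r}(j)$ be $N$ minus the distance from $j$ to the nearest block of level $m$ and color $r$.

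For $j=0,\dots,N+1$, the allocation $o^j$ gives

- $1-R^{-j}$ to player $0$;
- $\phi_{m,r}(j)$ to tester $(m,r)$;
- $H-j-M_h(j-N)^+-\sum_{m,r}\phi_{m,r}(j)$ to one further player, where $H$ is large enough to make this non-negative.

Let $P$ be the downward closure of the convex hull of these points. For real $s\in[0,N+1]$, define $o^s$ by linear interpolation.

A *stage-$\ell$ profile* is given by nested blocks $I_\ell\subset\dots\subset I_h=[0,N]$, where $I_m$ has level $m$. For $\ell\le m<h$, the level-$m$ tester with the color of $I_m$ bids $1+M_m$. All other unbudgeted players bid $1$. Fix $v_0$ above all slopes of $C_v$ at all of these finitely many profiles.

At such a profile, let $\delta_j$ be the decrease in the welfare of the unbudgeted players from $o^{j-1}$ to $o^j$.

**Fact 5.2.** *At a stage-$\ell$ profile, $\delta_j=1$ if the step $[j-1,j]$ lies in $I_\ell$, $\delta_j<0$ if it lies to the left of $I_\ell$, and $N<\delta_j<R$ if it lies to the right.*

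**Proof.** With all bids equal to $1$, each step contributes $1$, and the last step contributes an extra $M_h$. On $I_\ell$, all raised testers have constant allocation.

Take a step in $I_{m+1}$ but not in $I_m$, where $\ell\le m<h$. Raised testers of level above $m$ have constant allocation there. Throughout $I_{m+1}$, the block $I_m$ is a nearest block of its level and color. So the raise at level $m$ contributes $+M_m$ if the step is to the right of $I_m$, and $-M_m$ if it is to the left. Lower levels contribute at most $\sum_{m'<m}M_{m'}=M_m-2N$ in absolute value. The last step is handled in the same way, with $m=h$. ∎

**Proof of Theorem 5.1.** Suppose such an auction exists, and consider a stage-$\ell$ profile with $I_\ell=[\alpha,\beta]$. With the weights of (2), step $j$ changes weighted welfare by

$$R^{-j}\big(w_0(R-1)-\delta_jR^j\big).$$

This is positive for $j\le\alpha$. For $j>\alpha$ we have $1\le\delta_j<R$, so $\delta_jR^j$ is strictly increasing. Hence weighted welfare is maximized at one of the points $o^j$ or at two consecutive ones, and the auction outputs $o^s$ for some $s\ge\alpha$.

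The unbudgeted players' welfare is largest at $o^\alpha$. So the cost of $o^s$ is $s-\alpha$ if $s\le\beta$, is larger beyond $\beta$, and exceeds $N$ if $s\ge\beta+1$. By Corollary 3.6 the cost is at most $N$, so

$$\alpha\le s<\beta+1. \tag{4}$$

We now choose the blocks so that $s\in I_\ell$ at every stage. At stage $h$ this follows from the bound $N$ on the cost.

Given stage $\ell+1$, let $I_\ell=[\alpha,\beta]$ be a half of $I_{\ell+1}$ that contains the current $s$. The level-$\ell$ tester of its color receives $N$. Raising her bid produces a stage-$\ell$ profile, and by monotonicity she still receives $N$. Her allocation at $o^s$ is below $N$ for $\beta<s<\beta+1$, so (4) puts the new $s$ in $I_\ell$.

At stage $0$ the cost is at most $1<B$. Also $s\le N$, so player $0$ receives less than $z_{\max}$. This contradicts Corollary 3.6. ∎

### 5.2 Two budget-constrained players

For $0<\delta<1$, take two keywords with one slot each. The two advertisers have quality factors $(1,\delta)$ on the first keyword and $(\delta,1)$ on the second. The upper boundary of the environment joins $(1+\delta,0)$, $(1,1)$ and $(0,1+\delta)$. Both budgets equal $1$.

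**Theorem 5.3.** *Every deterministic $c$-desirable auction for this instance has $c>\ln(1/\delta)-1$.*

**Proof.** Fix $V>\delta^{-2}$. At the profile $(V,V)$ the allocation is on the upper boundary, so some player receives at least $1$. By the symmetry of the instance, assume it is player $1$.

Fix $v_1=t\in[1,1/\delta]$. Let $f(z)$ be the largest $x_1$ that is feasible together with $x_2=z$, and put $C(z)=t(1+\delta-f(z))$. The slopes of $C$ are $t\delta$ and $t/\delta$, both below $V$.

Whenever $p_2<1$, condition (2) gives $w_2=v_2$ and $w_1\le t$. Then $x_2$ maximizes $(tv_2/w_1)z-C(z)$, where $tv_2/w_1\ge v_2$. So Lemma 3.5(b) applies to player $2$: at $(t,V)$, either $x_2=1+\delta$ or $C(x_2)\ge1$. In both cases $x_1(t,V)\le1+\delta-1/t$. By (1),

$$c\ \ge\ p_1(V,V)\ \ge\ \int_1^{1/\delta}\Big(\frac1t-\delta\Big)\,dt\ =\ \ln\frac1\delta-1+\delta.\qquad ∎$$

### 5.3 Lotteries and many budget-constrained players

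**Theorem 5.4.** *For every even $k\ge2$ there is an instance with $k$ budgeted and two unbudgeted players in which every randomized $c$-desirable auction has $c>k/280$. In particular, for $k\ge280$ the instance has no randomized desirable auction.*

**The instance.** Players $1,\dots,k$ form a *crowd*, and each has budget $1/k$. The unbudgeted players are a *rival* $r$ and a player $g$. Put $L=6k^2$. A vector $x\ge0$ is feasible if there are $s\in[0,1]$ and $z\in[0,L]^k$ with

$$x_a\le s+z_a\quad(a\in[k]),\qquad x_g\le1-s,\qquad x_r\le\frac k5(1-s)+\sum_a(L-z_a).$$

One can think of a page with two layouts. With probability $s$ it shows the whole crowd, and otherwise it shows $g$ and $r$. In addition, each crowd member $a$ competes with the rival for a separate keyword with $L$ clicks, of which $a$ gets $z_a$.

Suppose a $c$-desirable auction exists. We may assume $c\le k$. Fix $v_g=k/4$. By (2), each realized allocation meets the constraints above with equality for a unique pair $(s,z)$, and this pair maximizes

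$$s\Big(\sum_aw_a-\frac k4-\frac k5v_r\Big)+\sum_az_a(w_a-v_r). \tag{5}$$

We compare two bids of the rival. When she bids high, the crowd must get a constant share of the page.

**Fact 5.5.** *If $v_r=5/4$ and the whole crowd bids $1$, then $z=0$ and $\bar s\ge1/9$.*

**Proof.** Fix $0<\epsilon<1$. For $A\subseteq[k]$, let $S(A)$ be the value of $\bar s$ when $v_r=5/4$, the members of $A$ bid $1$, and the rest of the crowd bids $\epsilon$. At these profiles $w_a<v_r$, so $z=0$ and $x_a=s$. Monotonicity therefore makes $S$ a non-decreasing set function. By (1), each $a\in A$ pays

$$\bar p_a\le S(A)-S(A\setminus\{a\})+\epsilon. \tag{6}$$

Let $|A|=j>k/2$. In a realization with $s<1$, (5) forces $\sum_aw_a\le k/2$. A member of $A$ who pays less than $1/k$ has $w_a=1$. So at least $j-k/2$ members of $A$ pay $1/k$ or more. Since $\Pr[s<1]\ge1-S(A)\ge1-S([k])$ and payments are non-negative,

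$$\sum_{a\in A}\bar p_a\ \ge\ \frac{j-k/2}{k}\,\big(1-S([k])\big). \tag{7}$$

Let $S_j$ be the average of $S$ over sets of size $j$. Combine (6) and (7), average over $A$, and divide by $j\le k$ to get

$$S_j-S_{j-1}+\epsilon\ \ge\ \frac{j-k/2}{k^2}\,(1-S_k).$$

Summing over $k/2<j\le k$ gives $S_k+k\epsilon/2\ge(1-S_k)/8$. The number $S_k$ does not depend on $\epsilon$, so $S_k\ge1/9$. ∎

When the rival bids low, the crowd loses the page and takes little from her in return.

**Fact 5.6.** *If $v_r=1/4$ and the whole crowd bids $1$, then $\bar s\le1/k$ and $\sum_a\bar z_a\le5c+1$.*

**Proof.** Consider all profiles with $v_r=1/4$ and crowd bids in $\{1/5,1\}$. A member who bids $1/5$ has $w_a<v_r$, and so $z_a=0$.

For a member $a$ who bids $1$, let $\bar s^{(a)}$ be the value of $\bar s$ after her bid is lowered to $1/5$. A player with value $1/5$ must not gain by bidding $1$, and she never pays more than $c/k$. Thus $\frac15(\bar s+\bar z_a)-\frac ck\le\frac15\bar s^{(a)}$, which gives

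$$\bar z_a\le\frac{5c}k+\bar s^{(a)}. \tag{8}$$

In particular, $\bar z_a\le6$ for every $a$ at all these profiles.

By (5), a realization with $s>0$ has $\sum_aw_a\ge3k/10$. Then some $w_a$ exceeds $1/4=v_r$, which forces $z_a=L$. So $s\le\sum_az_a/L$ in every realization, and $\bar s\le6k/L=1/k$ at all these profiles. Substituting $\bar s^{(a)}\le1/k$ into (8) and summing over $a$ completes the proof. ∎

**Proof of Theorem 5.4.** Let the whole crowd bid $1$. By Fact 5.5, the rival's expected allocation when she bids $5/4$ is at most

$$\frac k5+kL-\frac k{45}.$$

By Fact 5.6, her expected allocation when she bids $1/4$ is at least

$$\frac k5+kL-\frac15-(5c+1).$$

Monotonicity requires $k/45\le5c+6/5$. Hence $k\le225c+54<280c$. ∎
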